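\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Sparse recovery from $4s-2-\alpha(s-1)$ quadratic measurements]{Sparse Signal Recovery From $4s-2-\alpha(s-1)$ Quadratic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 15A29, 94A12; Secondary 15A63}
\keywords{Quadratic system, sparse signals, minimal measurement number, generalized phase retrieval.}

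\begin{abstract}
A basic question about quadratic systems $y_i=x^*A_ix$ is how many equations are needed to determine every $s$-sparse signal up to a global phase. Wen, Hu and Huang proved that $2s$ equations suffice in $\R^n$ and $4s-2$ suffice in $\C^n$. We show that the complex count can be lowered by an amount that is unbounded in $s$ and independent of $n$. For all $1\le s\le n$ we construct $4s-2-\alpha(s-1)$ positive definite Hermitian matrices that determine every $s$-sparse signal in $\C^n$, where $\alpha(k)$ is the number of ones in the binary expansion of $k$. For $s=2^k$ this is $4s-2-\log_2s$. By a known lower bound, the saving over $4s-2$ is optimal within a factor of two for every $s\ge5$. Recovery from these measurements is H\"older stable with exponent $1/2$, which is the best possible exponent when $m\le4s-4$ and $n\ge 2s-1$. In the real case no saving is possible: $2s$ equations are necessary as soon as $n\ge2s+1$.
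\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\HH$ be $\R$ or $\C$. A signal $x\in\HH^n$ with at most $s$ nonzero entries is observed through
\begin{equation}\label{eq:prob}
y_i=x^*A_ix,\qquad i=1,\dots,m,
\end{equation}
where $A_1,\dots,A_m\in\HH^{n\times n}$ are known Hermitian matrices. When they are positive semidefinite of rank one, this is sparse phase retrieval. Matrices of higher rank occur, for example, as observables in quantum tomography \cite{HMW}.

We study the least $m$ for which some choice of the matrices determines every $s$-sparse signal up to a unimodular factor. If the support is known, the complex problem is tied to embeddings of projective space, and well-chosen matrices beat the generic count by a term that depends on the binary digits of $s-1$. If the support is unknown, one set of matrices must serve all $\binom ns$ supports and must also tell them apart. The question answered here is whether a saving of this size survives for arbitrarily large $n$.

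\subsection{Related work and contributions}
For rank-one measurements without sparsity, $4d-4$ generic vectors suffice in $\C^d$ \cite{CEHV}. Special frames can be smaller: eleven vectors suffice in $\C^4$ \cite{Vinzant}, which is optimal \cite{HK}, and nineteen suffice in $\C^6$ \cite{Kim}. For $s$-sparse signals with $s<n$, Wang and Xu \cite{WX14} proved that $2s$ real vectors are necessary and generically sufficient, and that $4s-2$ generic complex vectors suffice; see also \cite{AT}. They conjectured that $4s-2$ is minimal for rank-one measurements.

For general Hermitian matrices without sparsity, Heinosaari, Mazzarella and Wolf \cite[Theorem 3]{HMW} used bilinear maps of Milgram \cite{Milgram} to show that $4d-3-\alpha(d-1)$ measurements suffice in $\C^d$, and one fewer for even $d\ge4$. Wang and Xu \cite{WX19} proved the lower bound $4d-2-2\alpha(d-1)$ for $d\ge5$. For sparse signals, Wen, Hu and Huang \cite[Theorems 2.1 and 2.2]{WHH} showed by a dimension count that $2s$ generic real matrices, or $4s-2$ generic Hermitian matrices, suffice. Their theorems are the starting point of this paper.

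We prove the following.
\begin{itemize}
\item[(i)] For all $1\le s\le n$, there are $4s-2-\alpha(s-1)$ positive definite, hence full-rank, Hermitian matrices that determine all $s$-sparse signals in $\C^n$. This is one more than the count $4s-3-\alpha(s-1)$ of \cite{HMW} for a known support. In contrast, the real count $2s$ cannot be lowered when $n\ge2s+1$, whatever the ranks of the matrices.
\item[(ii)] The matrices are given by closed formulas containing one large parameter. They obey a stability estimate that is uniform over all $s$-sparse signals, with H\"older exponent $1/2$.
\end{itemize}
The new ingredient is a family of $2s$ real symmetric matrices, with widely separated diagonal weights, that reduces the problem with unknown support to a problem on $s$ coordinates. For that reduced problem we give a self-contained argument, whose count is the one of \cite{Milgram,HMW}.

\subsection{Notation}
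We write $[n]=\{1,\dots,n\}$ and $\ii=\sqrt{-1}$, and $e_1,\dots,e_n$ is the standard basis. The symbols $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_0$ stand for the Euclidean norm, the Frobenius norm and the size of the support. The symmetric difference of two sets is $I\triangle J$. For a polynomial $p$, we obtain $\bar p$ by conjugating its coefficients. The space of real polynomials of degree at most $k$ is $\mathcal P_k$. Finally, $\alpha(k)$ is the binary digit sum of $k$, with $\alpha(0)=0$.

\subsection{Organization}
Sec.~\ref{sec:number} states the bounds on the number of measurements. Sec.~\ref{sec:construction} describes the matrices, and Sec.~\ref{sec:guarantee} gives their recovery guarantee. Sec.~\ref{sec:conclusion} lists what is left open. The proofs are collected in Sec.~\ref{sec:proofs}.

\section{Minimal sample number for sparse quadratic systems}\label{sec:number}

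For a family $\cA=\{A_i\}_{i=1}^m$ of Hermitian matrices in $\HH^{n\times n}$, put
\[
\MM_{\cA}(x)=(x^*A_1x,\dots,x^*A_mx)\in\R^m,\qquad
\Sigma_s(\HH^n)=\{x\in\HH^n:\norm{x}_0\le s\}.
\]
We call $\MM_\cA$ \emph{injective on} $\Sigma_s(\HH^n)$ if, for $x,z\in\Sigma_s(\HH^n)$, the equality $\MM_\cA(x)=\MM_\cA(z)$ forces $xx^*=zz^*$. The latter means that $z=cx$ with $|c|=1$. Let $\mm_\HH(n,s)$ be the least size of a family with this property. In the real case it makes no difference whether nonsymmetric matrices are allowed, since only the symmetric part enters \eqref{eq:prob}.

\subsection{Background from topology}
We quote two results. They are used only for lower bounds.

\begin{theorem}[van Kampen--Flores; see {\cite[Theorem 5.1.1]{Matousek}}]\label{thm:vkf}
For $k\ge1$, there is no continuous injective map from the $k$-skeleton of the $(2k+2)$-dimensional simplex into $\R^{2k}$.
\end{theorem}

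\begin{theorem}[Wang--Xu {\cite[Theorem 5.2]{WX19}}]\label{thm:wx}
For $d\ge5$, one has $\mm_\C(d,d)\ge4d-2-2\alpha(d-1)$.
\end{theorem}

\subsection{Main results}
We begin with the real case, in which the count of \cite{WHH} turns out to be exact.

\begin{theorem}\label{thm:real}
If $s\ge1$ and $n\ge2s+1$, then $\mm_\R(n,s)=2s$.
\end{theorem}

The complex case behaves differently. The next theorem is our main result.

\begin{theorem}\label{thm:complex}
Let $1\le s\le n$ and
\[
m=4s-2-\alpha(s-1).
\]
There is a family $\cA$ of $m$ positive definite Hermitian $n\times n$ matrices such that $\MM_\cA$ is injective on $\Sigma_s(\C^n)$.
\end{theorem}

This improves on $4s-2$ for every $s\ge2$. The saving equals $\log_2s$ when $s$ is a power of two, and it is $(\frac12+o(1))\log_2s$ on a set of integers $s$ of density one. When $\alpha(s-1)\ge3$, the count is even smaller than the generic count $4s-4$ for a known support.

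Restricting the matrices to $s$ fixed coordinates shows that $\mm_\C(n,s)\ge\mm_\C(s,s)$. Theorems~\ref{thm:wx} and~\ref{thm:complex} therefore determine the best possible saving within a factor of two, uniformly in $n$.

\begin{corollary}\label{cor:two}
For all $5\le s\le n$,
\[
\alpha(s-1)\ \le\ (4s-2)-\mm_\C(n,s)\ \le\ 2\alpha(s-1).
\]
\end{corollary}

Theorems~\ref{thm:real} and~\ref{thm:complex} are proved in Secs.~\ref{sec:pfreal} and~\ref{sec:pfcomplex}.

\section{Measurement matrices}\label{sec:construction}

Fix $1\le s\le n$. We attach to $x\in\C^n$ the rational function
\[
R_x(t)=\sum_{j=1}^n\frac{x_j}{t-j}.
\]
For a Hermitian matrix $X$, define $\rho(X)\in\R^n$ by
\[
\rho_j(X)=\sum_{l\ne j}\frac{X_{jl}+X_{lj}}{j-l}.
\]
The summand is antisymmetric in $(j,l)$, so $\sum_j\rho_j(X)=0$. If $X=xx^*-zz^*$, then partial fractions give, for real $t\notin[n]$,
\begin{equation}\label{eq:pf}
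|R_x(t)|^2-|R_z(t)|^2=\sum_{j,l}\frac{X_{jl}}{(t-j)(t-l)}
=\sum_j\frac{X_{jj}}{(t-j)^2}+\sum_j\frac{\rho_j(X)}{t-j}.
\end{equation}
The measurements come in two groups. The first takes $2s$ linear combinations of the coefficients in \eqref{eq:pf}. The second distinguishes signals whose rational functions have the same modulus on the real line.

\subsection{Matrices for the support}
Let $W\ge1$. For $f\in\mathcal P_{2s-1}$, let $B_f$ be the real symmetric matrix with entries
\begin{equation}\label{eq:B}
(B_f)_{jj}=W^jf(-j),\qquad
(B_f)_{jl}=\frac{f^{(s-1)}(j)-f^{(s-1)}(l)}{j-l}\quad(j\ne l).
\end{equation}
Here $f^{(s-1)}$ is the derivative of order $s-1$. For every Hermitian $X$,
\begin{equation}\label{eq:trB}
\tr(B_fX)=\sum_jf(-j)\,W^jX_{jj}+\sum_jf^{(s-1)}(j)\,\rho_j(X).
\end{equation}
The first group consists of the $2s$ matrices $B_f$ with $f=1,t,\dots,t^{2s-1}$. The first $s$ of them are diagonal, because $f^{(s-1)}$ is constant when $\deg f\le s-1$.

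\subsection{Matrices for the phases}
Let
\[
\Lambda=\bigl\{(h,c):\ h\in\{1,2,4,8,\dots\},\ c\in\{1,2,3,\dots\},\ hc\le s-1\bigr\}.
\]
For $(h,c)\in\Lambda$, let $K_{h,c}$ be the Hermitian matrix defined by
\begin{equation}\label{eq:K}
x^*K_{h,c}\,x=\sum_{\zeta^h=\ii c}|R_x(\zeta)|^2-\sum_{\zeta^h=-\ii c}|R_x(\zeta)|^2.
\end{equation}
The points $\zeta$ in these sums are not real, so none of them is a pole. A binary digit $2^a$ of $s-1$ contributes $2^a+2^{a-1}+\dots+1=2\cdot2^a-1$ to the sum below, and hence
\[
|\Lambda|=\sum_{b\ge0}\Bigl\lfloor\frac{s-1}{2^b}\Bigr\rfloor=2(s-1)-\alpha(s-1).
\]
The whole family is
\begin{equation}\label{eq:family}
\cA_W=\{B_{t^k}\}_{k=0}^{2s-1}\cup\{K_{h,c}\}_{(h,c)\in\Lambda}.
\end{equation}
It has $4s-2-\alpha(s-1)$ members.

\section{Recovery guarantee}\label{sec:guarantee}

For large $W$, the family $\cA_W$ determines all sparse signals, and it does so stably.

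\begin{theorem}\label{thm:stable}
Let $1\le s\le n$. There are constants $W_0\ge1$ and $C>0$, depending only on $n$ and $s$, such that for all $W\ge W_0$ and all $x,z\in\Sigma_s(\C^n)$,
\begin{equation}\label{eq:stable}
\norm{xx^*-zz^*}_F^2\le C\bigl(\norm{x}^2+\norm{z}^2\bigr)\,\norm{\MM_{\cA_W}(x)-\MM_{\cA_W}(z)}.
\end{equation}
\end{theorem}

\begin{proof}
See Sec.~\ref{sec:pfstable}.
\end{proof}

\begin{remark}
Here is the role of the weights. Suppose that $x$ and $z$ have the same measurements, and put $X=xx^*-zz^*$. If the diagonal of $X$ is nonzero, the $s$ diagonal measurements force at least $s+1$ of the numbers $W^jX_{jj}$ to be of the largest order. At an index that lies in only one of the two supports, $|X_{jj}|$ is tied to the norm of the $j$-th column of $X$. As the weights are far apart, at most one such index can carry both a dominant weighted diagonal entry and a dominant column. This leaves room for only $s$ dominant columns, which is the situation of a known support.
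\end{remark}

On bounded sets, \eqref{eq:stable} says that a measurement error $\eta$ causes an error $O(\eta^{1/2})$ in $xx^*$. The next statement shows that both this exponent and the use of nongeneric matrices are unavoidable. It applies to the count of Theorem~\ref{thm:complex} whenever $\alpha(s-1)\ge2$.

\begin{proposition}\label{prop:sharp}
Let $s\ge2$, $n\ge2s-1$ and $1\le m\le4s-4$, and let $\cA$ be a family of $m$ Hermitian $n\times n$ matrices.
\begin{itemize}
\item[(i)] There are $c>0$ and $x_\varepsilon,z_\varepsilon\in\Sigma_s(\C^n)$, tending to $e_1$ as $\varepsilon\downarrow0$, such that for small $\varepsilon$
\[
\norm{x_\varepsilon x_\varepsilon^*-z_\varepsilon z_\varepsilon^*}_F\ge c\,\varepsilon,\qquad
\norm{\MM_\cA(x_\varepsilon)-\MM_\cA(z_\varepsilon)}=O(\varepsilon^2).
\]
\item[(ii)] For all $\cA$ in a nonempty Zariski open set, $\MM_\cA$ is not injective on $\Sigma_s(\C^n)$.
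\end{itemize}
\end{proposition}

\begin{proof}
See Sec.~\ref{sec:pfsharp}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

All $s$-sparse complex signals are determined by $4s-2-\alpha(s-1)$ full-rank quadratic measurements in every ambient dimension, while real signals need $2s$ once $n\ge2s+1$. We have not determined $\mm_\C(n,s)$ exactly, since Corollary~\ref{cor:two} leaves a factor of two in the saving. The constants $W_0$ and $C$ come from a compactness argument, and we give no bounds for them. Our results concern uniqueness and stability; an efficient decoder for $\cA_W$ would be a natural next step.

\section{Appendix: Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:real}}\label{sec:pfreal}

\begin{proof}
By \cite[Theorem 2.1]{WHH}, $2s$ generic real matrices give injectivity on $\Sigma_s(\R^n)$. The bound $\mm_\R(n,s)\le2s$ also follows from Theorem~\ref{thm:stable}. Indeed, for real $x$ we have $|R_x(\bar\zeta)|=|R_x(\zeta)|$, so the forms \eqref{eq:K} vanish and only the $2s$ real matrices $B_{t^k}$ remain.

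Suppose that a family $\cA$ of size $m\le2s-1$ gives injectivity on $\Sigma_s(\R^n)$. After adding zero matrices we may assume $m=2s-1$. Let $P$ be the set of $x\in\Sigma_s(\R^n)$ that are supported in $[2s+1]$ and have nonnegative entries with sum one. This is the $(s-1)$-skeleton of a $2s$-dimensional simplex.

For $x\in P$, injectivity gives $\MM_\cA(x)\ne\MM_\cA(0)=0$. Thus
\[
\varphi(x)=\MM_\cA(x)/\norm{\MM_\cA(x)}
\]
defines a continuous map from $P$ to the sphere $\mathbb S^{2s-2}$. If $\varphi(x)=\varphi(z)$, then $\MM_\cA(x)=\MM_\cA(\lambda z)$ for some $\lambda>0$. Hence $x=\pm\lambda z$, and comparing the sums of the entries gives $x=z$. So $\varphi$ is injective.

For $s=1$ this is impossible, because $P$ has three points and $\mathbb S^0$ has two. For $s\ge2$, the set $\varphi(P)$ is a finite union of smooth images of simplices of dimension $s-1<2s-2$, so it misses a point of the sphere. Stereographic projection from that point gives a continuous injection $P\to\R^{2s-2}$. This contradicts Theorem~\ref{thm:vkf} with $k=s-1$.
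\end{proof}

\subsection{Proof of Theorem \ref{thm:complex}}\label{sec:pfcomplex}

\begin{proof}
Take $W\ge W_0$ as in Theorem~\ref{thm:stable}, which is proved below. The family $\cA_W$ has $4s-2-\alpha(s-1)$ members, and \eqref{eq:stable} shows that $\MM_{\cA_W}$ is injective on $\Sigma_s(\C^n)$. Its first member $B_1=\operatorname{diag}(W,W^2,\dots,W^n)$ is positive definite. Adding a large multiple of $B_1$ to each of the other members makes all of them positive definite. This changes the measurement vector by an invertible linear map, so injectivity is preserved.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}\label{sec:pfstable}

We need two lemmas. The first treats signals with a common support. The idea of comparing moduli on two lines or circles to obtain a rotational symmetry appears in \cite{Jaming,BH}. Here the symmetry is doubled repeatedly, which reproduces the count of Milgram \cite{Milgram} in a form that works for all supports at once.

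\begin{lemma}\label{lem:phase}
Let $x,z\in\C^n$ be supported in a common set $T$ with $|T|\le s$, and put $X=xx^*-zz^*$. Assume that $X$ has zero diagonal, that $\rho(X)=0$, and that $\tr(K_{h,c}X)=0$ for all $(h,c)\in\Lambda$. Then $X=0$.
\end{lemma}

\begin{proof}
Put $D=s-1$ and $\omega(t)=\prod_{j\in T}(t-j)$. Then $p=\omega R_x$ and $q=\omega R_z$ are polynomials of degree at most $D$. By \eqref{eq:pf} they have the same modulus on the real line, so $p\bar p=q\bar q$. If one of them is zero, then both are, and $x=z=0$.

Otherwise write $p=gu$ and $q=gv$ with $u$ and $v$ coprime. From $u\bar u=v\bar v$ we see that $\deg u=\deg v$ and that $v$ divides $\bar u$. Hence $v=\gamma\bar u$ for a constant $\gamma$, and $|\gamma|=1$. Thus
\begin{equation}\label{eq:factor}
p=gu,\qquad q=\gamma g\bar u,\qquad u\text{ and }\bar u\text{ are coprime}.
\end{equation}
If $u$ is constant, then $q$ is a unimodular multiple of $p$, and $X=0$. Suppose that $u$ is not constant. We show by induction that $u$ is a polynomial in $t^h$ for every power of two $h$, which is absurd.

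The case $h=1$ is trivial. Assume that $u(t)=U(t^h)$, and let $d=\deg U\ge1$. The polynomials $U$ and $\bar U$ are coprime, and $0\le\deg g\le D-hd$. For real $c$ put
\[
\Delta(c)=|U(\ii c)|^2-|U(-\ii c)|^2=U(\ii c)\bar U(-\ii c)-U(-\ii c)\bar U(\ii c).
\]
This is an odd real polynomial in $c$ of degree at most $2d-1$. Since $|\bar U(\pm\ii c)|=|U(\mp\ii c)|$, formula \eqref{eq:factor} gives
\[
|p(\zeta)|^2-|q(\zeta)|^2=\pm|g(\zeta)|^2\Delta(c)\qquad\text{whenever }\zeta^h=\pm\ii c.
\]
By \eqref{eq:K}, for $c=1,\dots,\lfloor D/h\rfloor$ we therefore have
\begin{equation}\label{eq:product}
0=\tr(K_{h,c}X)=\Delta(c)\sum_{\zeta^{2h}=-c^2}\frac{|g(\zeta)|^2}{|\omega(\zeta)|^2}.
\end{equation}
The sum in \eqref{eq:product} vanishes only if $g$ vanishes at all $2h$ roots of $t^{2h}+c^2$. These sets of roots are disjoint for different $c>0$. So the number of values of $c$ for which the sum vanishes is at most
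\[
\Bigl\lfloor\frac{\deg g}{2h}\Bigr\rfloor\le\Bigl\lfloor\frac{D-hd}{h}\Bigr\rfloor=\Bigl\lfloor\frac Dh\Bigr\rfloor-d.
\]
Consequently $\Delta$ has at least $d$ positive zeros. Being odd, it has at least $2d+1$ zeros, and so it vanishes identically. This is the polynomial identity
\[
U(\tau)\bar U(-\tau)=U(-\tau)\bar U(\tau).
\]
Since $U$ and $\bar U$ are coprime, $U(\tau)$ divides $U(-\tau)$, and thus $U(-\tau)=\pm U(\tau)$. Coprimality also gives $U(0)\ne0$, so the sign is $+$. Hence $U$ is even and $u$ is a polynomial in $t^{2h}$. This completes the induction.
\end{proof}

The second lemma is an application of Rolle's theorem, of the kind familiar from Birkhoff interpolation \cite{LJR}.

\begin{lemma}\label{lem:interp}
Let $\delta,\rho\in\R^n$ satisfy
\[
\sum_j\rho_j=0,\qquad\norm{\rho}_0\le s,\qquad\norm{\delta}_0+\norm{\rho}_0\le2s+1.
\]
Assume that
\begin{equation}\label{eq:annih}
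\sum_jf(-j)\,\delta_j+\sum_jf^{(s-1)}(j)\,\rho_j=0\qquad\text{for all }f\in\mathcal P_{2s-1}.
\end{equation}
Then $\rho=0$.
\end{lemma}

\begin{proof}
Suppose that $\rho\ne0$, and let $j_1<\dots<j_r$ be its support. Then $2\le r\le s$. Choose a set $Z$ of exactly $2s+1-r$ negative real numbers that contains $-j$ for every $j\in\supp\delta$. Consider the $2s$ linear functionals on $\mathcal P_{2s-1}$ given by
\begin{equation}\label{eq:functionals}
f\mapsto f(a)\quad(a\in Z),\qquad
f\mapsto f^{(s-1)}(j_k)-f^{(s-1)}(j_1)\quad(2\le k\le r).
\end{equation}

Suppose that all of them vanish at $f$. Applying Rolle's theorem $s$ times to the zeros in $Z$, we find at least $s+1-r$ distinct negative zeros of $f^{(s)}$. Applying it once to $f^{(s-1)}$, we find at least $r-1$ distinct positive zeros of $f^{(s)}$. As $\deg f^{(s)}\le s-1$, it follows that $f^{(s)}=0$. Then $\deg f\le s-1<|Z|$, and so $f=0$.

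Since $\dim\mathcal P_{2s-1}=2s$, the functionals \eqref{eq:functionals} are linearly independent. Because $\rho_{j_1}=-\sum_{k\ge2}\rho_{j_k}$, equation \eqref{eq:annih} is a linear relation among them in which $\rho_{j_2}\ne0$ occurs as a coefficient. This is a contradiction.
\end{proof}

We can now prove the recovery guarantee.

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Suppose that the theorem is false. Then for each integer $\nu\ge1$ there are $W_\nu\ge\nu$ and $x_\nu,z_\nu\in\Sigma_s(\C^n)$ that violate \eqref{eq:stable} with $W=W_\nu$ and $C=\nu$. Put
\begin{gather*}
X_\nu=x_\nu x_\nu^*-z_\nu z_\nu^*,\qquad N_\nu=\norm{x_\nu}^2+\norm{z_\nu}^2,\\
\eta_\nu=\norm{\MM_{\cA_{W_\nu}}(x_\nu)-\MM_{\cA_{W_\nu}}(z_\nu)}.
\end{gather*}
Then $X_\nu\ne0$. Both sides of \eqref{eq:stable} are homogeneous of degree four in $(x,z)$, so we may assume $\norm{X_\nu}_F=1$. Since $\norm{X_\nu}_F\le N_\nu$, we have
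\begin{equation}\label{eq:small}
N_\nu\ge1,\qquad N_\nu\eta_\nu\to0,\qquad\eta_\nu\to0.
\end{equation}
After passing to a subsequence, the supports $I=\supp x_\nu$ and $J=\supp z_\nu$ do not depend on $\nu$, and $X_\nu\to X$ with $\norm{X}_F=1$. Let
\[
T=\{j:Xe_j\ne0\}\subseteq I\cup J.
\]
Define $\delta_\nu\in\R^n$ by $\delta_{\nu,j}=W_\nu^{\,j}(X_\nu)_{jj}$. This vector is supported in $I\cup J$. By \eqref{eq:trB},
\begin{equation}\label{eq:approx}
\Bigl|\sum_jf(-j)\,\delta_{\nu,j}+\sum_jf^{(s-1)}(j)\,\rho_j(X_\nu)\Bigr|\le\eta_\nu
\qquad\text{for }f=1,t,\dots,t^{2s-1}.
\end{equation}
For $f=1,t,\dots,t^{s-1}$ the second sum is zero.

\medskip
\emph{Step 1: the diagonal of $X_\nu$.}
The vectors $\rho(X_\nu)$ are bounded. The Vandermonde matrix with entries $(-j)^k$, where $0\le k\le2s-1$ and $j\in I\cup J$, has independent columns because $|I\cup J|\le2s$. So \eqref{eq:approx} shows that $\delta_\nu$ is bounded, and we may assume $\delta_\nu\to\delta$.

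As $W_\nu^{\,j}\to\infty$ for every $j\in[n]$, the diagonal of $X_\nu$ tends to zero. Thus $X$ has zero diagonal, and $\norm{x_\nu}^2-\norm{z_\nu}^2=\tr X_\nu\to0$. Together with $N_\nu\ge1$, this gives
\[
\norm{x_\nu}^2/N_\nu\to\tfrac12,\qquad\norm{z_\nu}^2/N_\nu\to\tfrac12.
\]
For $j\in I\setminus J$ we have $X_\nu e_j=\overline{x_{\nu,j}}\,x_\nu$ and $(X_\nu)_{jj}=|x_{\nu,j}|^2$, so
\[
\norm{X_\nu e_j}^2=|(X_\nu)_{jj}|\,\norm{x_\nu}^2.
\]
For $j\in J\setminus I$ the last identity holds with $z_\nu$ in place of $x_\nu$. Therefore
\begin{equation}\label{eq:column}
N_\nu\,|(X_\nu)_{jj}|\to2\norm{Xe_j}^2\qquad\text{for every }j\in I\triangle J.
\end{equation}

\medskip
\emph{Step 2: the size of $T$.}
We claim that
\begin{equation}\label{eq:count}
|T|\le s\qquad\text{and}\qquad|T|+\norm{\delta}_0\le2s+1.
\end{equation}
If $T\subseteq I\cap J$, then $|T|\le s$ and $|T|+\norm{\delta}_0\le|I\cap J|+|I\cup J|\le2s$, so the claim holds.

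Assume now that $T$ meets $I\triangle J$. Then \eqref{eq:column} and $W_\nu\ge1$ give $\liminf N_\nu\norm{\delta_\nu}>0$. By \eqref{eq:small} it follows that $\eta_\nu/\norm{\delta_\nu}\to0$. Along a further subsequence, $\delta_\nu/\norm{\delta_\nu}$ converges to a unit vector $\hat\delta$. Let $S=\supp\hat\delta\subseteq I\cup J$. Since $\delta=\norm{\delta}\,\hat\delta$, we have $\norm{\delta}_0\le|S|$.

Divide the first $s$ inequalities in \eqref{eq:approx} by $\norm{\delta_\nu}$ and let $\nu\to\infty$. This gives $\sum_j(-j)^k\hat\delta_j=0$ for $0\le k\le s-1$. Any $s$ columns of this Vandermonde system are independent, so
\begin{equation}\label{eq:S}
|S|\ge s+1.
\end{equation}

Next, the set $S\cap T\cap(I\triangle J)$ has at most one element. Indeed, suppose that it contains $j<l$. Because $j,l\in S$, the ratio $|\delta_{\nu,l}|/|\delta_{\nu,j}|$ has a finite limit. Because $j,l\in T\cap(I\triangle J)$, the limits in \eqref{eq:column} are positive for both indices, and so
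\[
\frac{|\delta_{\nu,l}|}{|\delta_{\nu,j}|}=W_\nu^{\,l-j}\,\frac{N_\nu|(X_\nu)_{ll}|}{N_\nu|(X_\nu)_{jj}|}\to\infty.
\]
This is a contradiction. Hence $|S\cap T|\le|I\cap J|+1$, and
\[
|S|+|T|=|S\cup T|+|S\cap T|\le|I\cup J|+|I\cap J|+1=|I|+|J|+1\le2s+1.
\]
Together with \eqref{eq:S} and $\norm{\delta}_0\le|S|$, this proves \eqref{eq:count}.

\medskip
\emph{Step 3: the limit vanishes.}
Letting $\nu\to\infty$ in \eqref{eq:approx} and using linearity in $f$, we see that $\delta$ and $\rho(X)$ satisfy \eqref{eq:annih}. The entries of $\rho(X)$ sum to zero. Since $X$ is Hermitian, its rows and columns outside $T$ vanish, so $\rho(X)$ is supported in $T$. By \eqref{eq:count}, Lemma~\ref{lem:interp} applies and gives $\rho(X)=0$.

The matrices $K_{h,c}$ do not depend on $W$, and $|\tr(K_{h,c}X_\nu)|\le\eta_\nu$. Hence $\tr(K_{h,c}X)=0$ for all $(h,c)\in\Lambda$.

Each $X_\nu$ has at most one positive and at most one negative eigenvalue, counted with multiplicity. By continuity of eigenvalues, so does $X$. The spectral theorem gives $X=xx^*-zz^*$ with $x$ and $z$ in the range of $X$, and therefore supported in $T$. We have shown that $|T|\le s$ and that $X$ has zero diagonal. Lemma~\ref{lem:phase} now yields $X=0$, which contradicts $\norm{X}_F=1$.
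\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:pfsharp}

\begin{proof}
Let $V=\R\times\C^{s-1}\times\C^{s-1}$, a real vector space of dimension $4s-3>m$. For $w=(a,u,v)\in V$ define the $s$-sparse vectors
\[
x(w)=(1+a,\,u,\,0,\,0),\qquad z(w)=(1,\,0,\,v,\,0),
\]
where the blocks have lengths $1$, $s-1$, $s-1$ and $n-2s+1$. Put
\[
X(w)=x(w)x(w)^*-z(w)z(w)^*,\qquad F(w)=\bigl(\tr(A_iX(w))\bigr)_{i=1}^m.
\]
Then $X(0)=0$. The differential of $X$ at $0$ sends $w$ to $ye_1^*+e_1y^*$, where $y=(a,u,-v,0)$. It is injective, because the first column of this matrix is $(2a,u,-v,0)$.

The differential $DF(0):V\to\R^m$ has a nonzero kernel vector $w$. The vectors $x_\varepsilon=x(\varepsilon w)$ and $z_\varepsilon=z(\varepsilon w)$ then satisfy (i).

Since $DX(0)$ is injective, every real linear functional on $V$ has the form $w\mapsto\tr(A\,DX(0)w)$ for some Hermitian $A$. Surjectivity of $DF(0)$ is therefore a nonempty Zariski open condition on $\cA$. When it holds, the implicit function theorem shows that $F^{-1}(0)$ is, near $0$, a manifold of dimension $4s-3-m\ge1$. Injectivity of $DX(0)$ gives $X(w)\ne0$ for all small $w\ne0$. So there is a $w$ with $F(w)=0$ and $X(w)\ne0$, which proves (ii).
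\end{proof}

\end{document}
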